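# Sharp Asymptotic Complexity of Proximal Split Feasibility Problems with Two Fixed Proximal Parameters and an Unknown Operator Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Explicit algorithms for the proximal split feasibility problem $\min_x\{\varphi(x)+\psi_\epsilon(Ax)\}$ keep both proximal parameters fixed and do not use $\|A\|$. We determine what these restrictions cost deterministic methods in Hilbert spaces. Let the parameters be $\alpha$ and $\beta$, let $\|A\|\le\sigma$, and let some solution have norm at most $R$ and residual at most a fixed constant. As $\delta\to0$, the least number of iterations that guarantees objective error $\delta$ is asymptotic to $\kappa(c)\sigma R/\sqrt{2\epsilon\delta}$, where $c=\min\{\alpha\sigma^2,\beta\}/\epsilon$ and $\kappa$ is an elementary function with transitions at $c=2$ and $c=4$. Fixed parameters are asymptotically as good as variable ones exactly when $c\ge4$. Up to a factor arbitrarily close to one, the constant is attained without knowledge of $\|A\|$, by an algorithm whose outputs converge strongly to the minimum norm solution as the tolerance tends to zero. For the Tikhonov regularized problem we find the optimal linear rate for every $(\alpha,\beta)$, both for convex functions and for maximal monotone operators.

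**Keywords:** proximal split feasibility problem; fixed proximal parameters; oracle complexity; unknown operator norm; strong convergence

**MSC:** 47H05; 47J25; 90C25; 90C60

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $\mathcal C$ and $\mathcal Q$, the split feasibility problem of Censor and Elfving [1] asks for

$$x\in\mathcal C\quad\text{with}\quad Ax\in\mathcal Q.\tag{1}$$

Its proximal version replaces the sets by proper, convex, lower semicontinuous functions $\varphi$ on $\mathcal H_1$ and $\psi$ on $\mathcal H_2$. For $\epsilon>0$ put $\psi_\epsilon(y)=\min_u\{\psi(u)+\|u-y\|^2/(2\epsilon)\}$, and denote the minimizer by $\operatorname{prox}_{\epsilon\psi}(y)$. The proximal split feasibility problem is

$$\min_{x\in\mathcal H_1}F(x),\qquad F(x)=\varphi(x)+\psi_\epsilon(Ax).\tag{2}$$

We write $\Gamma$ for its solution set.

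Moudafi and Thakur [2] proposed an algorithm for (2) that does not use $\|A\|$. Their stepsize is also the parameter of the proximal operator from which it is computed, so it is defined implicitly. Shehu and Iyiola [3] and Zhu and Yao [4] made the iteration explicit by fixing both proximal parameters. The algorithm in [4] combines a viscosity term, which is there to force strong convergence, with a self-adaptive step along

$$-v(x),\qquad v(x)=A^*(I-\operatorname{prox}_{\epsilon\psi})Ax+(I-\operatorname{prox}_{\epsilon\varphi})x.$$

**Remark 1.** The analysis in [4] gives no rate. It also needs consistency, that is, a minimizer $x$ of $\varphi$ such that $Ax$ minimizes $\psi$. Indeed, let $A=I$ on $\mathbb R$ and let $\varphi,\psi$ be the indicator functions of $\{0\}$ and $\{1\}$. Then $\Gamma=\{0\}$, whereas $v$ vanishes only at $1/2$. Thus [4, Lemma 5] fails if only $\Gamma\ne\emptyset$ is assumed.

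Accelerated methods do not need consistency. Put $L=\|A\|^2/\epsilon$, and let $R$ be the initial distance to $\Gamma$. After $n$ iterations FISTA [5] has error at most $2LR^2/n^2$, and the method of Chambolle and Pock [6] has the same order. OptISTA [7] attains $(1+o(1))LR^2/n^2$, which is optimal when the smooth term is accessed through its gradient. Under strong convexity, the optimal distance bound in that model was obtained by Upadhyaya et al. [8]. Giselsson and Boyd [9] found the rate of optimally tuned Peaceman–Rachford splitting, and Zhang, Hong and Zhang [10] proved lower bounds for bilinear saddle point problems with proximal oracles.

**Remark 2.** These upper bounds require proximal parameters that are tuned to $L$ or that change with the iteration. This is the dependence that [3,4] set out to remove. It is also unavailable when a proximal operator is a trained denoiser [11]. With a constant parameter, Douglas–Rachford splitting was accelerated for a quadratic smooth term in [12], and a rate for general smooth terms was conjectured in [13]. Numerical synthesis of splitting methods is studied in [14].

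In this paper we fix arbitrary $\alpha,\beta>0$ and allow access to (2) only through $\operatorname{prox}_{\alpha\varphi}$, $\operatorname{prox}_{\beta\psi}$, $A$ and $A^*$. For $\|A\|\le\sigma$ and $c=\min\{\alpha\sigma^2,\beta\}/\epsilon$, Theorem 1 shows that the asymptotic worst-case complexity of deterministic methods, over problems with bounded solution and residual, has the leading constant

$$\kappa(c)=\int_0^{\pi/4}\max\Big\{1,\frac{2\cos\vartheta}{\sqrt c}\Big\}d\vartheta=
\begin{cases}\sqrt{2/c},&c\le2,\\[2pt] \frac\pi4-\arccos\frac{\sqrt c}2+\sqrt{\frac4c-1},&2\le c\le4,\\[2pt] \pi/4,&c\ge4.\end{cases}\tag{3}$$

Neither ignorance of $\|A\|$ nor the requirement of strong convergence changes this constant. For $c\ge4$ the error is asymptotically $\pi^2LR^2/(32n^2)$, which is smaller than the bound for OptISTA by a factor of about $3.24$, with the same four evaluations per iteration. This is possible because $\operatorname{prox}_{\beta\psi}$ is a different oracle from $\nabla\psi_\epsilon$ when $\beta\neq\epsilon$.

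Theorem 2 gives the optimal linear rate for the regularized problem. It shows that badly chosen parameters cost quadratically more for monotone operators than for convex functions.

## 2. Preliminaries

All convex functions below are proper and lower semicontinuous, and $\iota$ denotes an indicator function. We use three standard facts [15,16].

- A call to $\operatorname{prox}_{ef}$ is equivalent to a call to $\operatorname{prox}_{f^*/e}$.
- The firmly nonexpansive maps defined on the whole space are exactly the resolvents of maximal monotone operators.
- If $P$ is nonexpansive and is the gradient of a convex function, then $P$ and $I-P$ are proximal operators.

The first lemma lets one call with parameter $e$ stand in for a call with parameter $\lambda$. It rearranges the estimate behind the accelerated methods of [5,17]. Related devices are the off-by-one inequality of [18] and extended dual averaging [19].

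**Lemma 1.** *Let $f$ be convex. Let $(M,w)$, called the memory, satisfy $M\ge0$, with $f(w)<\infty$ if $M>0$. Let $a,e>0$ and*

$$\lambda\ge e,\qquad a\lambda\le e(M+a).\tag{4}$$

*Given a point $s$, put $\theta=e/\lambda$ and*

$$\hat w=\operatorname{prox}_{ef}((1-\theta)w+\theta s),\qquad z=w+\frac{\hat w-w}{\theta},\qquad v=\frac{s-z}{\lambda}.$$

*Update the memory by $M'=M+a$ and $M'w'=Mw+az$. Then $z+\lambda v=s$, $f(w')<\infty$, and for every $x\in\operatorname{dom}f$,*

$$a\langle v,z-x\rangle\ge M'\big(f(w')-f(x)\big)-M\big(f(w)-f(x)\big),\tag{5}$$

*where the last term is read as zero if $M=0$.*

**Proof.** We have $\hat w+ev=(1-\theta)w+\theta s$, so $v\in\partial f(\hat w)$. If $M=0$, then $\theta=1$ and (5) is the subgradient inequality. Otherwise, the identity $z-x=(\hat w-x)+(\theta^{-1}-1)(\hat w-w)$ gives

$$a\langle v,z-x\rangle\ge\frac a\theta f(\hat w)+\Big(M'-\frac a\theta\Big)f(w)-Mf(w)-af(x).$$

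Moreover $M'w'=(a/\theta)\hat w+(M'-a/\theta)w$, and $M'\ge a/\theta$ by (4). Convexity yields (5). $\square$

The second lemma chooses the query points. Let $\mathcal K$ be a Hilbert space. A linear form on $\mathbb R^d$ maps $\mathcal K^d$ to $\mathcal K$. A quadratic form on $\mathbb R^d$ acts on $\mathcal K^d$ when products are read as inner products, and inequalities between quadratic forms persist. We identify forms with vectors and symmetric matrices, and write $S^+$ for the pseudoinverse.

**Lemma 2.** *Let $a_j,\lambda_j>0$, let $\ell_j,\ell_j'$ be linear forms, and let the quadratic forms $S_j=S_{j-1}-a_j\ell_j\ell'_j$ satisfy*

$$S_{j-1}\ge\frac{a_j}{4\lambda_j}(\ell_j+\lambda_j\ell_j')^2.\tag{6}$$

*Start from $\zeta_0\in\mathcal K^d$. At step $j$ put $s_j=(\ell_j+\lambda_j\ell_j')\zeta_{j-1}$, take any $z_j,v_j\in\mathcal K$ with $z_j+\lambda_jv_j=s_j$, and set*

$$\zeta_j=\zeta_{j-1}-\frac{a_j}2\,S_j^+(\ell_j-\lambda_j\ell_j')\otimes(v_j-\ell_j'\zeta_{j-1}).$$

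*Define $Q_j(\xi)=S_0(\xi-\zeta_0)-\sum_{i\le j}a_i\langle z_i-\ell_i\xi,\,v_i-\ell_i'\xi\rangle$. Then for all $\xi\in\mathcal K^d$,*

$$Q_j(\xi)\ge0,\qquad a_j\|z_j-\ell_j\xi\|^2\le2\lambda_j\big(Q_{j-1}(\xi)+Q_j(\xi)\big).\tag{7}$$

**Proof.** Assume inductively that $Q_{j-1}(\xi)=\gamma+S_{j-1}(\xi-\zeta_{j-1})$ with $\gamma\ge0$, and drop the index $j$ from $a,\lambda,\ell,\ell'$. Put $\chi=\xi-\zeta_{j-1}$ and $g=v_j-\ell'\zeta_{j-1}$. Then $z_j=\ell\zeta_{j-1}-\lambda g$, and expansion gives

$$Q_j(\xi)=\gamma+S_j(\chi)+a\langle g,(\ell-\lambda\ell')\chi\rangle+a\lambda\|g\|^2.$$

Condition (6) is equivalent to $S_j\ge\frac a{4\lambda}(\ell-\lambda\ell')^2$. Hence $\ell-\lambda\ell'$ lies in the range of $S_j$, the point $\zeta_j$ minimizes $Q_j$, and

$$Q_j(\xi)\ge\frac a{4\lambda}\|(\ell-\lambda\ell')\chi+2\lambda g\|^2=\frac a{4\lambda}\|(z_j-\ell\xi)-\lambda(v_j-\ell'\xi)\|^2.$$

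This completes the induction. By (6), we also have $Q_{j-1}(\xi)\ge\frac a{4\lambda}\|(z_j-\ell\xi)+\lambda(v_j-\ell'\xi)\|^2$. Adding the two bounds gives (7). $\square$

To handle $A$ we use the dilation by which O'Connor and Vandenberghe [20] related primal-dual methods to Douglas–Rachford splitting.

**Lemma 3.** *If $\|A\|\le\sigma$, there are a Hilbert space $\mathcal K$ and linear isometries $E_i:\mathcal H_i\to\mathcal K$ such that*

$$E_1^*(E_1x+E_2y)=x+A^*y/\sigma,\qquad E_2^*(E_1x+E_2y)=Ax/\sigma+y.\tag{8}$$

**Proof.** Take $\mathcal K=\mathcal H_2\times\mathcal H_1$, $E_1x=(Ax/\sigma,(I-A^*A/\sigma^2)^{1/2}x)$ and $E_2y=(y,0)$. $\square$

We run Lemma 2 in this space. A *step on side $i$* computes $E_i^*s_j$, produces $z,v\in\mathcal H_i$ with $z+\lambda_jv=E_i^*s_j$, and lifts this pair in one of two ways:

- the *first lift* is $z_j=E_iz$, $v_j=(s_j-z_j)/\lambda_j$;
- the *second lift* is $v_j=E_iv$, $z_j=s_j-\lambda_jv_j$.

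In both cases $E_i^*z_j=z$ and $E_i^*v_j=v$. Suppose that the range of $E_i$ contains $\ell_j\xi$ (first lift) or $\ell'_j\xi$ (second lift). Then

$$\langle z_j-\ell_j\xi,v_j-\ell'_j\xi\rangle=\langle z-E_i^*\ell_j\xi,\,v-E_i^*\ell_j'\xi\rangle.\tag{9}$$

Every vector that occurs will have the form $E_1x+E_2y$ and is stored as the pair $(x,y)$. By (8), a step needs one application of $A$ or $A^*$ and no square root. The operations on pairs are defined for every $\sigma>0$. Only their analysis needs $\sigma\ge\|A\|$.

**Lemma 4** ([21, Corollary 3])**.** *Let $0<r<1$. Consider the $r$-strongly convex functions on $\mathbb R^{2n+1}$ with $1$-Lipschitz gradient and with minimizer in the unit ball. For every deterministic method that makes $n$ gradient evaluations, the supremum over these functions of the distance from the output to the minimizer is at least $r^{1/4}(1-\sqrt r)^n$.*

## 3. Main Results

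We work in the following model.

(i) The numbers $\epsilon,\alpha,\beta>0$ are given. The data are accessible only through $\operatorname{prox}_{\alpha\varphi}$, $\operatorname{prox}_{\beta\psi}$, $A$ and $A^*$.

(ii) A method is deterministic and may process the answers in any way. It uses $n$ *iterations* if it calls each of the four maps at most $n$ times, in any order.

(iii) Worst cases are taken over all real Hilbert spaces $\mathcal H_1,\mathcal H_2$.

Replacing $(\varphi,\psi,\alpha,\beta,\epsilon)$ by $(\epsilon\varphi,\epsilon\psi,\alpha/\epsilon,\beta/\epsilon,1)$ multiplies $F$ by $\epsilon$ and leaves the four maps unchanged. We therefore take $\epsilon=1$ in Algorithms 1 and 2, in Proposition 1 and in the proof of Theorem 1. Put

$$\Phi(x,u)=\varphi(x)+\psi(u)+\tfrac12\|u-Ax\|^2,\qquad\text{so that }F(x)=\min_u\Phi(x,u).$$

Fix $0<\eta\le1/2$, $K=\lceil2/\eta\rceil$, $m\ge2$ and $(x_0,p_0)\in\mathcal H_1\times\mathcal H_2$. Our algorithm collects weighted pairs $(a;z,v)$ from Lemma 1, applied to $\varphi$ with $e=\alpha$ and to $\psi$ with $e=\beta$. On $\mathcal H_1\times\mathcal H_2\times\mathcal H_2$ it maintains the function

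$$\begin{aligned}Q(x,p,y)={}&\tfrac12\|x-x_0\|^2+\tfrac\eta2\|p-p_0\|^2+\tfrac m2\|y-p\|^2\\&-\sum\nolimits_\varphi a\langle z-x,v-A^*y\rangle-\sum\nolimits_\psi a\langle z-Ax-p,v+y\rangle.\end{aligned}\tag{10}$$

When both sums have the same total weight $M\in[0,m]$, the terms $\langle Ax,y\rangle$ cancel. The quadratic part of $Q$ is then $\frac12x^2+W_M$, where

$$W_M=\tfrac\eta2p^2+\tfrac m2(y-p)^2+Mpy=\tfrac\eta2p^2+\tfrac{m-M}2(y-p)^2+\tfrac M2(p^2+y^2).$$

This form is positive definite and does not involve $A$. The minimizer and the minimum of $Q$ can therefore be computed from running sums, with one application each of $A$ and $A^*$. This gives a test for an estimate of $\|A\|$.

For an estimate $\sigma>0$, define

$$\tau_\sigma(M)^2=M\min\Big\{\frac\alpha2,\frac\beta{2\sigma^2},\frac{2-M/m}{\sigma^2}\Big\},\qquad C_\sigma=\alpha\sigma^2+\beta+\frac1\beta,$$

$$t_\sigma=\min\Big\{\alpha,\frac\beta{2\sigma^2},\frac\eta{12C_\sigma}\Big\},\qquad M_\sigma=\frac{8(C_\sigma+K)^2}{\eta^2\sigma^2}.$$

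**Algorithm 1.**

1. Set $M=0$ and $\hat\sigma=\eta$. Start with empty sums in (10) and with both memories equal to $(0,0)$.
2. Put $t=t_{\hat\sigma}$ if $M<M_{\hat\sigma}$, and $t=(1-\eta)\tau_{\hat\sigma}(M)$ otherwise. Replace $t$ by $\min\{t,(m-M)/(2K)\}$.
3. Let $(X,P,Y)$ minimize $Q$. Using $\hat\sigma$ in (8), run a *block* of $2K+1$ steps of Lemma 2 from $S_0=\frac12x^2+W_M$ and $\zeta_0=(E_1X,E_2P,E_2Y)$. The steps alternate in the order $\psi,\varphi,\dots,\varphi,\psi$, and each obtains its pair from Lemma 1.
   - A $\varphi$-step is on side 1, with the first lift. It has $\ell=x$, $\ell'=\hat\sigma y$, $\lambda=\max\{\alpha,t\}$ and $a=2t$.
   - A $\psi$-step is on side 2, with the second lift. It has $\ell=\hat\sigma x+p$, $\ell'=-y$, $\lambda=\max\{\beta,\hat\sigma^2t+\beta/2\}$ and $a=2t$, except that $a=t$ in the first and last steps.
4. Add the new pairs to (10). If $\min Q\ge0$, accept the block and replace $M$ by $M+2Kt$. Otherwise restore $Q$ and the memories, and replace $\hat\sigma$ by $(1+\eta)\hat\sigma$.
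5. If $M=m$, return the memory points $\bar x$ of $\varphi$ and $\bar u$ of $\psi$. Otherwise go to step 2.

**Proposition 1.** *Algorithm 1 is well defined, and for all $(x,u)$,*

$$\Phi(\bar x,\bar u)\le\Phi(x,u)+\frac{\|x-x_0\|^2+\eta\|u-Ax-p_0\|^2}{2m}.\tag{11}$$

*Let $\sigma\ge\max\{\|A\|,\eta\}$ and $c=\min\{\alpha\sigma^2,\beta\}$. The algorithm uses at most*

$$\frac{(1+\eta)^3}{1-\eta}\,\kappa(c)\sigma\sqrt m+C$$

*iterations, where $C$ depends only on $\eta,\sigma,\alpha,\beta$ and is locally bounded in $\alpha$.*

**Proof.** *Step 1: Lemma 1 applies.* If $M<M_{\hat\sigma}$, then $\lambda=\alpha$ in the $\varphi$-steps and $\lambda=\beta$ in the $\psi$-steps, so (4) holds. If $M\ge M_{\hat\sigma}$, then $t\le\sqrt{2M}/\hat\sigma$ gives

$$2(C_{\hat\sigma}+K)t\le\eta M.\tag{12}$$

In this case a $\varphi$-step with $\lambda>\alpha$ has $a\lambda=2t^2\le\alpha M$. A $\psi$-step with $\lambda>\beta$ has $a\lambda\le2\hat\sigma^2t^2+\beta t\le(1-\eta)\beta M+\eta\beta M$. Both memories have weight at least $M$, so (4) holds again.

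*Step 2: condition (6) holds.* Before any step, the current form is $\frac12x^2+\hat\sigma Txy+W_{M'}$ with $M\le M'\le m$. Here $T=0$ before the first step, $T=t$ before each $\varphi$-step, and $T=-t$ before the remaining $\psi$-steps. We claim that

$$W_{M'}-\tfrac12\hat\sigma^2t^2y^2\ge C_{\hat\sigma}t\,(p^2+y^2).\tag{13}$$

The form $W_{M'}-\frac\eta2p^2$ dominates each of

$$\tfrac m4(y-p)^2,\qquad\tfrac{M'}2(p^2+y^2),\qquad\tfrac12(2M'-M'^2/m)y^2,$$

the last by minimization over $p$. The first bound gives $W_{M'}\ge\frac\eta6(p^2+y^2)$. If $M<M_{\hat\sigma}$, this proves (13), because $\frac12\hat\sigma^2t^2\le C_{\hat\sigma}t\le\eta/12$.

If $M\ge M_{\hat\sigma}$, then $\hat\sigma^2t^2\le(1-\eta)(2M'-M'^2/m)$. Combining the other two bounds with weights $\eta$ and $1-\eta$ shows that the left side of (13) is at least $\frac{\eta M}2(p^2+y^2)$. Now (12) proves (13).

For a $\varphi$-step, write $\lambda=t+b$ with $0\le b\le\alpha$. The Cauchy–Schwarz inequality gives

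$$\frac{2t}{4\lambda}(x+\lambda\hat\sigma y)^2\le\tfrac12(x+\hat\sigma ty)^2+\tfrac12tb\hat\sigma^2y^2.$$

For a $\psi$-step, write $\lambda=\hat\sigma^2t+b$ with $\beta/2\le b\le\beta$. In the same way,

$$\frac a{4\lambda}(\hat\sigma x+p-\lambda y)^2\le\frac a{4t}(x-\hat\sigma ty)^2+\frac a{4b}(p-by)^2.$$

In both displays the last term is at most $C_{\hat\sigma}t(p^2+y^2)$. Thus (13) gives (6) when $T=\pm t$. For the first step we have $a=t$, and we use in addition $\frac14(x-\hat\sigma ty)^2\le\frac12x^2+\frac12\hat\sigma^2t^2y^2$.

*Step 3: every block with $\hat\sigma\ge\|A\|$ is accepted.* Before the block, $Q\ge0$. For $\xi=(E_1x,E_2p,E_2y)$ this implies $Q(x,p,y)\ge S_0(\xi-\zeta_0)$. By (8) and (9), the terms that the block subtracts in (10) equal those subtracted in Lemma 2. Hence the new $Q$ is nonnegative by (7).

*Step 4: the number of iterations.* By Step 3, $\hat\sigma$ ranges over a finite set and never exceeds $(1+\eta)\sigma$. The number of rejected blocks, and the number of accepted blocks with $M<M_{\hat\sigma}$, are therefore bounded in the manner stated for $C$.

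Consider any other accepted block except the last, and let it move $M$ to $M^+$. We have $\tau_{\hat\sigma}\ge\tau_\sigma/(1+\eta)$, and $M^+\le(1+\eta)M$ by (12). Since $\tau_\sigma(r)^2/r$ is nonincreasing, $\tau_\sigma\le(1+\eta)\tau_\sigma(M)$ on $[M,M^+]$. Consequently,

$$\int_M^{M^+}\frac{dr}{2\tau_\sigma(r)}\ge\frac{K(1-\eta)}{(1+\eta)^2}.$$

The substitution $r=2m\sin^2\vartheta$ shows that the integral over $[0,m]$ equals $\kappa(c)\sigma\sqrt m$. A block and its test use at most $K+2\le(1+\eta)K$ iterations, and the count follows.

*Step 5: the error.* Assume $\Phi(x,u)<\infty$. At termination $Q\ge0$. Evaluate $Q$ at $x$, $p=u-Ax$ and $y=\bar u-A\bar x$. We have $\sum_\varphi az=m\bar x$ and $\sum_\psi az=m\bar u$. Summing (5), we find that the two sums in (10) add up to at least

$$m\big(\varphi(\bar x)-\varphi(x)+\psi(\bar u)-\psi(u)\big)+m\langle y-p,y\rangle.$$

Since $\langle y-p,y\rangle-\frac12\|y-p\|^2=\frac12\|y\|^2-\frac12\|p\|^2$, inequality (11) follows. $\square$

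Strong convergence comes from a vanishing regularization. Let $\varphi^\mu=\varphi+\frac\mu2\|\cdot\|^2$ with $\alpha\mu\le1/2$, and put $\alpha'=\alpha/(1-\alpha\mu)\in[\alpha,2\alpha]$. Then $\operatorname{prox}_{\alpha'\varphi^\mu}(s)=\operatorname{prox}_{\alpha\varphi}((1-\alpha\mu)s)$. So Algorithm 1 applies to $\varphi^\mu$, with $\alpha'$ in place of $\alpha$. As $\kappa$ is nonincreasing, the iteration bound of Proposition 1 remains valid.

**Algorithm 2.** Let $m\ge\max\{4,16\alpha^4\}$.

1. Run Algorithm 1 for $\varphi^\mu$ with $\mu=m^{-1/4}$, starting from $(0,0)$ and with $\sqrt m$ in place of $m$. Call the output $(\tilde x,\tilde u)$, and put $\tilde p=\tilde u-A\tilde x$.
2. Run Algorithm 1 for $\varphi^\mu$ with $\mu=\eta/m$, starting from $(\tilde x,\tilde p)$. Return the first component $x_m$ of its output.

For $\sigma,R,D\in(0,\infty)$, let $\mathcal P$ be the class of problems (2) with $\|A\|\le\sigma$ that have a solution $x^\dagger$ satisfying

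$$\|x^\dagger\|\le R,\qquad\|(I-\operatorname{prox}_{\epsilon\psi})Ax^\dagger\|\le D.$$

Let $N(\delta)$ be the least number of iterations with which some method guarantees $F(x)-\min F\le\delta$ on $\mathcal P$. Such a method may know $\sigma$, $R$ and $D$.

**Theorem 1.** *Let $c=\min\{\alpha\sigma^2,\beta\}/\epsilon$.*

*(a) As $\delta\to0$,*

$$N(\delta)=(1+o(1))\,\frac{\kappa(c)\,\sigma R}{\sqrt{2\epsilon\delta}}.$$

*If methods may choose new proximal parameters at every call, the same formula holds with $\pi/4$ in place of $\kappa(c)$.*

*(b) Let $\eta\le\min\{1/2,\sigma\}$. Algorithm 2 is not given $\sigma$, $R$ or $D$. Uniformly on $\mathcal P$ as $m\to\infty$, it uses at most $\big(\frac{(1+\eta)^3}{1-\eta}\kappa(c)\sigma+o(1)\big)\sqrt m$ iterations, and*

$$F(x_m)-\min F\le\frac{(1+\eta)R^2+o(1)}{2\epsilon m}.$$

*(c) Whenever $\Gamma\neq\emptyset$, the outputs $x_m$ converge strongly to $\operatorname{proj}_\Gamma(0)$ as $m\to\infty$.*

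**Proof of (b) and (c).** The iteration count follows from Proposition 1, since the first run costs $O(m^{1/4})$ iterations.

Put $x^\dagger=\operatorname{proj}_\Gamma(0)$, $u^\dagger=\operatorname{prox}_\psi(Ax^\dagger)$, $p^\dagger=u^\dagger-Ax^\dagger$ and $B=\|x^\dagger\|^2+\|p^\dagger\|^2$. The optimality condition for $\Phi$ at $(x^\dagger,u^\dagger)$ gives

$$\Phi(x,u)-\min F\ge\tfrac12\|u-Ax-p^\dagger\|^2.$$

In particular all solutions have the same residual, so $B\le R^2+D^2$ on $\mathcal P$. Applying (11) to the first run at $(x^\dagger,u^\dagger)$, we obtain

$$\|\tilde x\|^2\le\|x^\dagger\|^2+Bm^{-1/4},\quad F(\tilde x)-\min F\le Bm^{-1/4},\quad\|\tilde p-p^\dagger\|^2\le2Bm^{-1/4}.\tag{14}$$

Every weak cluster point of $\tilde x$ as $m\to\infty$ thus lies in $\Gamma$ and has norm at most $\|x^\dagger\|$, so it equals $x^\dagger$. The first bound in (14) then gives $\tilde x\to x^\dagger$ strongly.

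Next apply (11) to the first run at $(1-\theta)(\tilde x,\tilde u)+\theta(x^\dagger,u^\dagger)$, with $\theta=m^{-1/8}$. The value of $\Phi$ there is at most $\Phi(\tilde x,\tilde u)$. Hence, with absolute constants,

$$2\theta\langle\tilde x,\tilde x-x^\dagger\rangle-\theta^2\|\tilde x-x^\dagger\|^2\le O(Bm^{-1/4}).$$

It follows that

$$\|\tilde x-x^\dagger\|^2\le\|x^\dagger\|^2+2\langle\tilde x,\tilde x-x^\dagger\rangle\le\|x^\dagger\|^2+O(Bm^{-1/8}).\tag{15}$$

Finally, (11) for the second run at $(x^\dagger,u^\dagger)$ gives

$$2m\big(F(x_m)-\min F\big)+\eta\|x_m\|^2\le\eta\|x^\dagger\|^2+\|\tilde x-x^\dagger\|^2+\eta\|\tilde p-p^\dagger\|^2.$$

With (14) and (15), this proves (b). It also gives $F(x_m)\to\min F$ and $\limsup\|x_m\|\le\|x^\dagger\|$, so (c) follows as it did for $\tilde x$. $\square$

**Proof of (a).** For the upper bound, take $m=(1+2\eta)R^2/(2\epsilon\delta)$ in (b), let $\delta\to0$, and then let $\eta\to0$. A method with free parameters can choose them so that $c=4$.

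For the lower bound we use a resisting oracle [22]. The hard problem joins two constructions in series. The first is a maximum of affine functions with staggered heights, related to those in [21]. It delays only methods whose parameter is small. The second is a chain whose links are shared between two functions, as in [23]. It delays every method. The weights below balance the two.

*Step 1: scaling.* We take $A=\sigma I$ on $\ell^2$. The substitution $x\mapsto\sigma x$ reduces the problem to $A=I$, with parameters $\alpha\sigma^2,\beta$ and radius $\sigma R$. Replacing each function $f$ by $\theta^2f(\cdot/\theta)$ preserves the parameters, multiplies lengths by $\theta$, and multiplies errors by $\theta^2$.

It therefore suffices to force, in $n$ iterations, an error of at least $(1-o(1))\kappa(c)^2R_n^2/(2n^2)$ on a problem with $A=I$, $\|x^\dagger\|\le R_n$ and residual $o(R_n)$. Here $R_n$ must not depend on the method.

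*Step 2: the construction.* Fix $0<\vartheta<\pi/4$, and put $\Lambda=\pi/4-\vartheta$ and $\kappa_\vartheta=\Lambda+2\sin\vartheta/\sqrt c$. Since cosine decreases, (3) gives $\sup_\vartheta\kappa_\vartheta=\kappa(c)$. Define

$$G=\Big\lfloor\frac{2n\sin\vartheta}{\sqrt c\,\kappa_\vartheta}\Big\rfloor,\qquad J=n+1-G,$$

$$b_i=\frac1{\sin(2\vartheta+2i\Lambda/J)},\qquad w_i=b_i\sqrt{\Lambda/J}\qquad(0\le i\le J),$$

$$h_j=\frac{b_0(G+1)}j\quad(1\le j\le G+1),\qquad\gamma_j=\sqrt{\frac{h_j-h_{j+1}}c}\quad(1\le j\le G).$$

Take orthonormal vectors arranged in $n+1$ consecutive groups,

$$\{d_1\},\dots,\{d_G\},\{g_1,g_1'\},\dots,\{g_J,g_J'\}.$$

Write $\xi_i(x)=w_i\langle g_i,x\rangle$ and $\xi'_i(x)=w_i\langle g'_i,x\rangle$, and set

$$f(x)=\max\Big\{0,\ b_0-\xi_1(x),\ \max_{j\le G}\big(h_j-\gamma_j\langle d_j,x\rangle\big)\Big\}+\iota_{\{\xi_i'=\xi_{i+1},\ i<J\}}(x),$$

$$\tilde f(x)=\iota_{\{\xi_i=\xi_i',\ i\le J\}}(x).$$

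Let $z^\circ$ be the point in the span of these vectors with $\langle d_j,z^\circ\rangle=h_j/\gamma_j$, $\xi_i(z^\circ)=b_{i-1}$ and $\xi_i'(z^\circ)=b_i$. Then $f(z^\circ)=0$. Let $\tilde z^\circ$ be its projection onto the subspace $\operatorname{dom}\tilde f$, and put $R_n=\|z^\circ\|$.

Assign $f$ to whichever of $\varphi,\psi$ has parameter $c$, and assign $\tilde f$ to the other. Then add to $\varphi$ the indicator of the ball $\{\|x\|\le R_n\}$. A solution exists and lies in this ball.

*Step 3: the method does not find the last group.* At the $j$-th call to the proximal operator containing $f$, choose group $j$ orthogonal to the earlier groups and to all queries so far, including the present one. When the method stops, choose the remaining groups orthogonal also to its output. We must show that each answer depends only on groups already chosen.

Let $f_j\le f$ and $\tilde f_j\le\tilde f$ retain only the affine pieces and constraints that involve no group beyond $j$. Answer the $j$-th call to $f$ with the proximal point $z$ of $f_j$, including the ball if it is present. By uniqueness and reflection symmetry, $z$ is orthogonal to any of our vectors that is orthogonal to the query and absent from $f_j$.

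Suppose that $j\le G$. The optimality condition is $s-z=cv+\nu z$, where $s$ is the query, $v\in\partial f_j(z)$ and $\nu\ge0$. Since $s\perp d_j$ and $\langle d_j,v\rangle\ge-\gamma_j$, we get $\langle d_j,z\rangle\le c\gamma_j$. Thus $f_j(z)\ge h_j-c\gamma_j^2=h_{j+1}$, while every omitted affine piece is at most $h_{j+1}$ at $z$. The omitted constraints read $0=0$.

Suppose that $j=G+i$ with $i\ge1$. Then no affine piece is omitted, and $z$ is orthogonal to $g_i'$ and to all later groups. The omitted constraints again read $0=0$.

In both cases $f(z)=f_j(z)$. Since $f\ge f_j$, the point $z$ is also the correct answer for $f$. Likewise, a call to $\tilde f$ made after exactly $j$ calls to $f$ is correctly answered using $\tilde f_j$, because the query and the answer are orthogonal to the later groups. There are $n+1$ groups, so the output $x$ satisfies $\xi_J'(x)=0$.

*Step 4: the error.* Put $y=\sum_{i=1}^Jw_i(g_i-g_i')$ and $y'=y+w_Jg_J'$, so that $\|y'\|\le\|y\|$. For $z\in\operatorname{dom}f$ and $\tilde z\in\operatorname{dom}\tilde f$, telescoping gives

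$$\langle y,z-\tilde z\rangle=\xi_1(z)-\xi_J'(z),\qquad\langle y',z-\tilde z\rangle=\xi_1(z)-\xi'_J(\tilde z).$$

Use $f(z)\ge b_0-\xi_1(z)$ together with $\frac12\|\cdot\|^2\ge\langle y,\cdot\rangle-\frac12\|y\|^2$, or the same inequality for $y'$. If $\xi'_J$ vanishes at $z$ or at $\tilde z$, we obtain

$$f(z)+\tfrac12\|z-\tilde z\|^2\ge b_0-\tfrac12\|y\|^2.$$

For either assignment, therefore, $F(x)\ge b_0-\frac12\|y\|^2$. On the other hand, $z^\circ$ and $\tilde z^\circ$ both lie in the ball, so $\min F\le\frac12\|z^\circ-\tilde z^\circ\|^2$. As $n\to\infty$, Riemann sums give

$$\tfrac12\|y\|^2\to\tfrac12\int_{2\vartheta}^{\pi/2}\csc^2\omega\,d\omega=\tfrac12\cot2\vartheta,$$

$$\tfrac12\|z^\circ-\tilde z^\circ\|^2=\sum_{i=1}^J\frac{(b_{i-1}-b_i)^2}{4w_i^2}\to\tfrac12\int_{2\vartheta}^{\pi/2}\cot^2\omega\,d\omega=\tfrac12\cot2\vartheta-\Lambda.$$

Since $b_0-\cot2\vartheta=\tan\vartheta$, the error is at least $\tan\vartheta+\Lambda-o(1)$. Moreover,

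$$\begin{aligned}R_n^2&=cb_0(G+1)\sum_{j=1}^G\frac{j+1}j+\sum_{i=1}^J\frac{b_{i-1}^2+b_i^2}{w_i^2}\\&\sim\frac{cG^2}{\sin2\vartheta}+\frac{2J^2}\Lambda\sim\frac{2n^2}{\kappa_\vartheta^2}(\tan\vartheta+\Lambda).\end{aligned}$$

Hence the error is at least $(1-o(1))\kappa_\vartheta^2R_n^2/(2n^2)$. As $\varphi,\psi\ge0$, the squared residual is at most $2\min F=O(1)$, while $R_n\to\infty$. Taking the supremum over $\vartheta$ proves the lower bound for fixed parameters.

For free parameters take $G=0$. Then Step 3 holds for every parameter, $R_n^2\sim2n^2/\Lambda$, and the error is at least $(1-o(1))\Lambda^2R_n^2/(2n^2)$. Now let $\vartheta\to0$. $\square$

We turn to linear convergence, again with general $\epsilon$. Let $\mu>0$, let $B_i$ be maximal monotone on $\mathcal H_i$, and let $(B_2)_\epsilon$ be the Yosida approximation of $B_2$. Consider

$$0\in\mu x+B_1x+A^*(B_2)_\epsilon(Ax),\tag{16}$$

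with the resolvents of $\alpha B_1$ and $\beta B_2$ as oracles. In the *convex case*, $B_1=\partial\varphi$ and $B_2=\partial\psi$, so that (16) is the minimization of $F+\frac\mu2\|\cdot\|^2$. In the *monotone case*, $B_1$ and $B_2$ are arbitrary.

Problem (16) has a unique solution $x^\dagger$. Put $y^\dagger=(B_2)_\epsilon(Ax^\dagger)$. Let $\mathcal E_n$ be the infimum, over methods with $n$ iterations, of the worst-case distance from the output to $x^\dagger$, subject to $\|A\|\le\sigma$ and $\|x^\dagger\|+\|y^\dagger\|\le1$. Define

$$k=\sqrt{\frac{\mu\epsilon}{\mu\epsilon+\sigma^2}},\qquad e_1=\alpha\mu,\qquad e_2=\frac\epsilon\beta,\qquad q=\min\Big\{e_1,e_2,\frac{k^2}{e_1},\frac{k^2}{e_2}\Big\}\le k,$$

$$\rho=\rho(\sigma)=\begin{cases}\max\Big\{\dfrac{1-k}{1+k},\,1-\sqrt q\Big\}&\text{in the convex case},\\[8pt]\dfrac{1-q}{1+q}&\text{in the monotone case}.\end{cases}$$

Multiply $x$ by $\sqrt\mu$ and $y$ by $\sqrt\epsilon$, and divide $A$ and $\sigma$ by $\sqrt{\mu\epsilon}$. Keeping the same letters, we have $k^{-2}=1+\sigma^2$, and (16) becomes

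$$-x-A^*y\in T_1x,\qquad Ax-y\in T_2y.\tag{17}$$

Here $T_1$ and $T_2$ are rescalings of $B_1$ and $B_2^{-1}$, and the oracles are equivalent to $(I+e_iT_i)^{-1}$. In the convex case, $T_i=\partial f_i$.

Put $\nu=(1-\rho)/(1+\rho)\le k$, and let $\lambda^{(i)}$ be the point of $[\nu,k^2/\nu]$ nearest to $e_i$. In the monotone case $\nu=q$, so $\lambda^{(i)}=e_i$. In the convex case $q\ge(1-\rho)^2=\nu(1-\rho^2)$, so

$$1-\rho^2\le\lambda^{(i)}/e_i\le(1-\rho^2)^{-1}.\tag{18}$$

Side 1 uses the forms $(\ell,\ell')=(x,-x-\sigma y)$, and side 2 uses $(\ell,\ell')=(y,\sigma x-y)$. The corresponding forms $-\ell\ell'$ are $U_1=x^2+\sigma xy$ and $U_2=y^2-\sigma xy$.

**Algorithm 3.**

1. Given $(x_0,y_0)$, put $\zeta_0=(E_1x_0,E_2y_0)$ and $S_0=\rho U_1+U_2$.
2. On each side $i$, use one oracle call to find $z^0$ and $v^0\in T_iz^0$ with $z^0+e_iv^0=E_i^*(\ell+e_i\ell')\zeta_0$.
3. Run Lemma 2 on sides $1,2,1,2,\dots$, with the first lift, with $a_j=(1-\rho^2)\rho^{-j}$, and with $\lambda=\lambda^{(i)}$ on side $i$. For the query $s=E_i^*s_j$, obtain $(z,v)$ as follows.
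   - If $\lambda=e_i$, use the oracle itself.
   - If $\lambda>e_i$, use Lemma 1 for $f_i$, with initial memory $(\rho^{2-i},z^0)$.
   - If $\lambda<e_i$, use Lemma 1 for $f_i^*$, with parameters $1/e_i,1/\lambda$, query $s/\lambda$ and initial memory $(\rho^{2-i},v^0)$. Read its output as $(v,z)$.
4. Return the points $z$ of steps $2n-1$ and $2n$ as $x_n$ and $y_n$.

**Theorem 2.** *In both the convex case and the monotone case the following hold.*

*(a) $\mathcal E_n=O(\rho^n)$ and $\lim_{n\to\infty}\mathcal E_n^{1/n}=\rho$. If methods may choose new parameters at every call, the limit is $(1-k)/(1+k)$.*

*(b) For every $\eta\in(0,1)$ there is a method that is not given $\sigma$ and whose worst-case error is $O\big(\rho(\sigma+\eta)^{(1-\eta)n}\big)$ for every $\sigma>0$. Here $\rho(\sigma+\eta)$ is the rate for the norm bound $\sigma+\eta$.*

**Proof.** Constants $C$ depend only on $\mu,\epsilon,\alpha,\beta,\sigma$.

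*Step 1: condition (6).* Before step $j$ on side $i$, the form is $S_{j-1}=\rho^{1-j}(\rho U_i+U_{3-i})$. The substitution $(x,y)\mapsto(y,-x)$ exchanges the sides. It thus suffices to prove, on side 1, that

$$\rho U_1+U_2\ge\frac{1-\rho^2}{4\rho\lambda}(\ell+\lambda\ell')^2\qquad(\nu\le\lambda\le k^2/\nu).\tag{19}$$

For $\lambda=\nu$, the difference between the two sides is $\big(1-\sigma^2\nu^2/(1-\nu^2)\big)y^2$. This is nonnegative because $\nu\le k$.

Next, $U_1=-\ell\ell'$ and $\sigma^2U_2=(\ell+\ell')(\ell/k^2+\ell')$. The substitution $(\ell,\ell')\mapsto(k\ell',\ell/k)$ preserves both forms, and replaces $\lambda$ by $k^2/\lambda$ on the right of (19). Hence (19) also holds for $\lambda=k^2/\nu$. Its right side is convex in $\lambda$, so it holds on the whole interval.

*Step 2: the upper bound.* Fix a side $i$, and let $v^\dagger\in T_iz^\dagger$ be the corresponding inclusion in (17) at the solution. Put $\Delta=\|(x_0,y_0)-(x^\dagger,y^\dagger)\|$. We claim that every partial sum over the steps on this side satisfies

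$$\sum a_j\langle z-z^\dagger,v-v^\dagger\rangle\ge-C\Delta^2.\tag{20}$$

If $\lambda=e_i$, this follows from monotonicity. Otherwise the memory has weight $\rho^{-j}$ after step $j$, so (18) gives (4).

Suppose that $\lambda>e_i$, and put $H(w)=f_i(w)-f_i(z^\dagger)-\langle v^\dagger,w-z^\dagger\rangle\ge0$. Inequality (5) and the identity $az=M'w'-Mw$ give

$$a\langle z-z^\dagger,v-v^\dagger\rangle\ge M'H(w')-MH(w).$$

These bounds telescope, and

$$H(z^0)\le\langle z^0-z^\dagger,v^0-v^\dagger\rangle\le\frac{\|z^0+e_iv^0-z^\dagger-e_iv^\dagger\|^2}{4e_i}\le C\Delta^2.$$

If $\lambda<e_i$, the same argument applies to $f_i^*$. This proves (20).

By (9) and (20), $Q_j(E_1x^\dagger,E_2y^\dagger)\le C\Delta^2$ for all $j$. Therefore (7) gives, after $n+1$ iterations,

$$\|(x_n,y_n)-(x^\dagger,y^\dagger)\|\le C\rho^n\Delta.\tag{21}$$

With free parameters, one can choose $e_1=e_2=k$, which gives $\rho=\rho_0:=(1-k)/(1+k)$.

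*Step 3: the lower bound $\rho_0$.* Take $A=\sigma I$ on $\ell^2$ and orthonormal vectors $g_0,g_1,\dots$. Define

$$V_1=\{g_{2j}-g_{2j+1}:j\ge0\}^\perp,\qquad V_2=\{g_{2j-1}-g_{2j}:j\ge1\}^\perp.$$

Put $f_1=\iota_{V_1}-\langle g_0,\cdot\rangle$ and $f_2=\iota_{V_2^\perp}$. Then $x^\dagger=\sum_j\xi_j(g_{2j}+g_{2j+1})$, where $(\xi_j)$ minimizes

$$\sum_j\xi_j^2-\xi_0+\frac{\sigma^2}4\sum_j(\xi_j-\xi_{j+1})^2.$$

The optimality recurrence has roots $\rho_0$ and $1/\rho_0$. Hence $\xi_j=\xi_0\rho_0^j$ with $\xi_0\ne0$. Also $\|y^\dagger\|\le\sigma\|x^\dagger\|$.

Fix $g_0,g_1$ in advance. At the $j$-th call on side 2, choose $g_{2j},g_{2j+1}$ orthogonal to all queries so far, including the present one. Choose the remaining vectors orthogonal also to the output. The answers are given by orthogonal projections and, whatever the parameters, involve only vectors already chosen. The error is at least $\rho_0^{n+1}\|x^\dagger\|$. After scaling, we obtain $\liminf\mathcal E_n^{1/n}\ge\rho_0$.

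*Step 4: the lower bounds involving $q$.* Take $A=\sigma I$, fix $i$, and let $T_{3-i}=bI$ with $b\ge0$. Then (17) reduces to

$$0\in T_iz+\gamma z,\qquad\gamma=1+\frac{\sigma^2}{1+b}\in(1,k^{-2}],$$

and $x^\dagger,y^\dagger$ are fixed nonzero multiples of its solution $z^\dagger$. Put $r=\min\{e_i\gamma,1/(e_i\gamma)\}$. By choosing $i$, and taking either $b=0$ or $b$ large, we can make $r<1$ arbitrarily close to $q$.

Let $P$ be firmly nonexpansive. Define $T_i$ by letting $(I+e_iT_i)^{-1}$ equal $I-P$ if $e_i\gamma<1$, and $P$ if $e_i\gamma>1$. Suppose that $rs^*+(1-r)Ps^*=0$. Substitution gives $z^\dagger=s^*/(1-r)$ in the first case and $z^\dagger=-rs^*/(1-r)$ in the second. Thus a method for (17) locates $s^*$ from $n$ evaluations of $P$, with the same error up to a fixed factor.

In the convex case, take $P=(\nabla h-rI)/(1-r)$, with $h$ as in Lemma 4. Then $P$ and $I-P$ are proximal operators, so $T_i$ is a subdifferential, and $s^*$ minimizes $h$. Lemma 4 gives $\liminf\mathcal E_n^{1/n}\ge1-\sqrt r$.

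In the monotone case we use a shift, as is standard for contractions (compare [24]). Take

$$Ps=\tfrac12\Big(s-g_0-\sum_{j\ge0}\langle g_j,s\rangle g_{j+1}\Big).$$

The map $2P-I$ is nonexpansive, so $P$ is firmly nonexpansive. Moreover $s^*=\sum_{j\ge0}\theta^{j+1}g_j$, where $\theta=(1-r)/(1+r)$. Choose $g_j$ at the $j$-th evaluation, orthogonal to all queries so far, and choose the remaining vectors orthogonal also to the output. The error is at least $\theta^{n+1}\|s^*\|$. Letting $r\to q$ in both cases completes the proof of (a).

*Step 5: proof of (b).* For $\omega=(x,y)$ put

$$\omega^+=\big((I+e_1T_1)^{-1}(x-e_1(x+A^*y)),\ (I+e_2T_2)^{-1}(y+e_2(Ax-y))\big),$$

and let $\operatorname{res}(\omega)=\|\omega-\omega^+\|$. This function is Lipschitz and vanishes at the solution $\omega^\dagger$. The $1$-strongly monotone operator whose zero is given by (17) has, at $\omega^+$, an element of norm at most $C\operatorname{res}(\omega)$. Hence

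$$C^{-1}\|\omega-\omega^\dagger\|\le\operatorname{res}(\omega)\le C\|\omega-\omega^\dagger\|.$$

Try the estimates $\hat\sigma=\eta,2\eta,\dots$, measured in the original units. By (21), we can fix a number $K(\hat\sigma)$ with the following property. If $\|A\|\le\hat\sigma$, then Algorithm 3 with $n=K(\hat\sigma)$ multiplies the residual by at most $\rho(\hat\sigma)^{(1-\eta)(K(\hat\sigma)+2)}$.

Starting from the origin, repeatedly run this round from the current point and test the reduction. A round and its test cost at most $K(\hat\sigma)+2$ iterations. If the test succeeds, accept the new point. Otherwise keep the old point and pass to the next estimate.

When $\|A\|\le\sigma$, all estimates are at most $\sigma+\eta$. The rejected rounds and an unfinished last round therefore have bounded total cost. Since $\rho(\cdot)$ is nondecreasing, the last accepted point satisfies (b). $\square$

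The two theorems determine exactly when fixing the parameters is harmless.

**Corollary 1.** *(i) For problem (2) on $\mathcal P$, fixed parameters give the same leading constant as free ones if and only if $\alpha\ge4\epsilon/\sigma^2$ and $\beta\ge4\epsilon$. The choice $\alpha=\beta=\epsilon$ of [3,4] gives $N(\delta)\sim\max\{\sigma,1\}R/\sqrt{\epsilon\delta}$. If $\sigma\ge1$, the choice $\alpha=\beta=4\epsilon$ divides this by $4\sqrt2/\pi$, and no choice of parameters gives a smaller leading constant.*

*(ii) For problem (16) in the convex case, fixed parameters give the same linear rate as free ones if and only if $\alpha\mu$ and $\epsilon/\beta$ both lie in $[4k^2/(1+k)^2,\ (1+k)^2/4]$. In the monotone case this happens if and only if $\alpha\mu=\epsilon/\beta=k$.*

**Proof.** Part (i) follows from (3) and Theorem 1. In part (ii), Theorem 2 reduces the two conditions to $\sqrt q\ge2k/(1+k)$ and $q=k$, respectively. $\square$
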